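# Optimal Regret for Retry-Based Bandits from Few Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of posterior samples affects the regret of ReMax, the bandit rule that maximizes the posterior expected best of $M$ virtual draws. Existing theory evaluates this expectation exactly, while implementations estimate it by Monte Carlo. We show that maximizing the estimate can be strictly better. Consider $K$ Gaussian arms and $S$ fresh samples per round. For every fixed $M\ge2$ and $S\ge1$, the sampled rule attains the Lai–Robbins constant on every instance. This removes both the factor $M-1$ and the assumption of distinct means from the guarantee for exact ReMax. For $S=O(\log K)$, we prove a gap-free regret bound of order $\sqrt{KT\log K/S^{1/(M-1)}}$, and a matching lower bound at polynomial horizons. Two retries and $\lceil\log K\rceil$ samples therefore give an anytime algorithm that is both minimax optimal and asymptotically optimal, and no smaller order of samples suffices. Too many samples are harmful: when $M\ge3$, a nondecreasing schedule $S_t$ is asymptotically optimal if and only if $S_t=t^{o(1)}$.

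## 1 Introduction

A stochastic bandit algorithm is usually judged against two benchmarks. On a fixed instance with unit-variance Gaussian rewards and gaps $\Delta_j$, the target is $C_{\rm LR}\log T$, where $C_{\rm LR}:=\sum_{j:\Delta_j>0}2/\Delta_j$ (Lai and Robbins, 1985). In the worst case, the target is $\sqrt{KT}$ (Audibert and Bubeck, 2009). Gaussian Thompson sampling meets the first and misses the second by a factor $\sqrt{\log K}$ (Agrawal and Goyal, 2017; Jin et al., 2022). Variants that meet both clip or reshape the posterior, or mix it with the empirical mean (Jin et al., 2021, 2022, 2023).

ReMax (Nishimori et al., 2026) explores by choosing the action distribution whose best of $M$ draws has the largest posterior expected value. Tong et al. (2026) gave its first regret bounds. When all means are distinct, they show that its asymptotic coefficient is at most $(M-1)C_{\rm LR}$. When suboptimal means may coincide, their bound has order $\sqrt{T\log T}$, with a constant that diverges as the smallest gap vanishes.

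Those results concern the exact posterior expectation. Experiments in both papers replace it by a sample average, with $S=50$ samples in Tong et al. This raises a question: **how many posterior samples should ReMax use?** With one sample, maximizing the average is Thompson sampling. With infinitely many, it is exact ReMax. Several samples per round have been used in other bandit rules (Urteaga and Wiggins, 2017; Baek and Farias, 2023; Hu et al., 2024), but we know of no regret analysis for this family.

One might expect $S$ to trade computation against accuracy, especially since small posterior errors can ruin Thompson sampling (Phan et al., 2019). We find that the sampling error improves exploration.

**Contributions**

1. For $S=O(\log K)$, we bound the worst-case regret by $O(\sqrt{KT\log K/S^{1/(M-1)}})$ plus the cost of initialization, and we show that this rate cannot be improved. For $M=2$ and $S=\lceil\log K\rceil$, it is the minimax rate.
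2. For every $M$ and every subpolynomial sample schedule, we prove asymptotic optimality on all instances, with arbitrary ties.
3. We show that $t^a$ samples, for $0\le a\le M-1$, multiply the Lai–Robbins constant by at least $1+a(M-2)/(M-1)$ whenever the best arm is unique.

## 2 The Sampled ReMax Algorithm

### 2.1 Bandit Setting

There are $K\ge2$ arms, and arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards. Arm 1 has the largest mean, and ties are allowed. Put $\Delta_i:=\mu_1-\mu_i$. Let $I(t)$ be the arm pulled in round $t$, and let $\mathrm{Reg}(T):=\sum_{t\le T}\Delta_{I(t)}$. The count $N_i(t)$ and empirical mean $\hat\mu_i(t)$ use the observations made before round $t$. The first $K$ rounds pull each arm once.

### 2.2 Objective and Sampling Rule

Fix an integer $M\ge2$, put $r:=M-1$, and fix a deterministic schedule of positive integers $S_t$. In round $t>K$, draw fresh independent standard normals $Z_{i,s}$ and form

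$$\theta_i^{(s)}:=\hat\mu_i(t)+Z_{i,s}/\sqrt{N_i(t)},\qquad i\le K,\ s\le S_t .$$

Angle brackets denote the average over $s$. *Sampled ReMax* chooses

$$\pi_t\in\operatorname*{arg\,max}_{\pi\in\Delta^{K-1}}\hat J(\pi),\qquad \hat J(\pi):=\Big\langle \mathbb E_{A_{1:M}\sim\pi}\max_{m\le M}\theta_{A_m}\Big\rangle,$$

and draws $I(t)\sim\pi_t$. Here the $A_m$ are i.i.d., and any measurable choice of maximizer is allowed. The objective is concave (Tong et al., 2026), and it is quadratic when $M=2$.

**Discussion 1 (Relation to ReMaxGrad).** The function $\hat J$ is the Monte Carlo objective in Appendix D of Tong et al. Their implementation, ReMaxGrad, takes a bounded number of gradient steps and redraws the batch at each step. We keep one batch per round and maximize over it. Our theorems concern sampling error and do not cover the optimization error of ReMaxGrad.

### 2.3 Consequences of Expected-Improvement Balance

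Fix a batch and a maximizer $\pi$. With $W:=\max_{m\le r}\theta_{A_m}$, define

$$\bar s_i:=\langle\mathbb E_A(\theta_i-W)_+\rangle,\qquad G_{ij}:=\langle(\theta_i-\theta_j)_+\rangle,\qquad F(x):=\sum_k\pi_k\langle\mathbf 1\{\theta_k\le x\}\rangle .$$

Let $J^\circ$ be the maximum of $\hat J$ over distributions that give arm 1 no mass.

**Proposition 1 (Comparison inequalities).** The following hold for every batch.

(a) If $\pi_j>0$, then $\bar s_j\ge\bar s_i$ for all $i$, and no arm strictly exceeds arm $j$ in every sample.

(b) If $\pi_j>0$, then for all $i$ and all $u\le v$,
$$\int_u^vF(x)^r\,dx\le\langle(\theta_j-u)_+\rangle+\langle(v-\theta_i)_+\rangle .$$

(c) If $i\ne1$ and $G_{1i}>0$, then
$$M\pi_1G_{1i}\ge \frac{G_{1i}^2}{G_{1i}+G_{i1}}-\big(J^\circ-\langle\theta_i\rangle\big).$$

(d) For all $j$, we have $\pi_1^rG_{j1}\le(1-\pi_1)^{r-1}\sum_{k>1}\pi_kG_{1k}$.

The first assertion of (a) is the balance condition of Tong et al. The proof, in Appendix A, works for any integrable law of $\theta$. This generality is needed because the empirical law of a batch is neither Gaussian nor a product measure.

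## 3 Regret Analysis

### 3.1 Main Results

**Theorem 1 (Gap-free upper bound).** Fix $M\ge2$ and $\Lambda\ge1$. There is $C=C(M,\Lambda)$ such that, if $S_t\equiv S\le\Lambda\log K$, then for every instance and every $T\ge K$,

$$\mathbb E[\mathrm{Reg}(T)]\le\sum_j\Delta_j+C\sqrt{\frac{KT\log K}{S^{1/(M-1)}}}.$$

**Theorem 2 (Matching lower bound).** Fix $M\ge2$ and $\Lambda\ge2$. There is $c=c(M,\Lambda)>0$ such that, for any constant schedule $S_t\equiv S$ and any $K^2\le T\le K^\Lambda$, some $\mu\in[0,1]^K$ has

$$\mathbb E[\mathrm{Reg}(T)]\ge c\sqrt{\frac{KT\log K}{S^{1/(M-1)}}}.$$

At $S=1$, these bounds recover the known rate of Thompson sampling. Additional samples reduce its excess factor, and they do so fastest when $M=2$. We next hold the instance fixed.

**Theorem 3 (Asymptotic optimality).** Fix $M\ge2$ and suppose $\log S_t=o(\log t)$. Then, on every instance,

$$\lim_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=C_{\rm LR}.$$

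**Theorem 4 (Cost of oversampling).** Suppose the best arm is unique, and let $0\le a\le M-1$. Along any sequence of horizons $T\to\infty$ such that $S_t\ge(T/2)^a$ for all $t\in(T/2,T]$,

$$\liminf\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge\Big(1+a\,\frac{M-2}{M-1}\Big)C_{\rm LR}.$$

The bound with $a=M-1$ also holds for the exact posterior objective.

For $M\ge3$ and a unique best arm, every fixed sample size is therefore asymptotically strictly better than exact evaluation.

**Corollary 1 (Choice of sample size).**

1. With $M=2$ and $S=\lceil\log K\rceil$, sampled ReMax has expected regret at most $\sum_j\Delta_j+C\sqrt{KT}$ for a universal $C$, and it attains $C_{\rm LR}$ on every instance. For no fixed $M$ does a choice $S=o(\log K)$ achieve this worst-case bound.
2. For $M\ge3$, a nondecreasing schedule attains $C_{\rm LR}$ on every instance if and only if $\log S_t=o(\log t)$.

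We do not determine the worst-case rate when $S$ is much larger than $\log K$, or whether the coefficient in Theorem 4 is exact for intermediate $a$.

### 3.2 Proof Sketch

This subsection is informal. Full proofs are in Appendices B–E.

**Why Sampling Helps.** Suppose an arm beats the leader with small posterior probability $Q$. Ignoring lower-order factors, its exact expected improvement (EI) is $Q$, and its weight is $Q^{1/r}$. This root produces the factor $M-1$. Its sampled EI is usually zero, but has order $1/S$ with probability about $SQ$. Its mean weight is then about $QS^{1-1/r}$, which is linear in $Q$. The same jumps handle ties. Two tied leaders exclude any arm whose EI is below about $t^{-1/2}$, and a jump of size $1/S$ clears that threshold.

**Saturation Term.** We measure the noise of a batch by its empirical $2r$-th moment. The largest standardized noise among $K$ arms has order $\Gamma\approx1+\sqrt{\log K}\,S^{-1/(2r)}$. Proposition 1(b) controls the regret of all well-estimated arms together. The other arms are charged for their pulls, at total cost $O(\Gamma\sqrt{KT})$.

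**Underestimation Term.** Arm 1 recovers through rare favorable batches. The difficulty is that other uncertain arms could take the probability mass in exactly those rounds. We use $J^\circ$, which is independent of arm 1's samples. Either uncertain arms are already being pulled at a substantial rate, or $J^\circ$ is small with probability at least $1/2$. In the second case, Proposition 1(c) turns a favorable batch into mass on arm 1. When $S=O(\log K)$, requiring several favorable samples rather than one costs at most a factor $\sqrt K$ in waiting time, which the bound can absorb.

**AI use statement.** This manuscript and its proofs were produced by an AI system and have not been independently reviewed. No experiments were run.

## Appendix A. Proof of Proposition 1

(a) Differentiation gives $\partial\hat J/\partial\pi_i=M(\bar s_i+\langle\mathbb E_AW\rangle)$. Moving mass from $j$ to $i$ cannot increase $\hat J$, so $\bar s_j\ge\bar s_i$. If arm $i$ exceeded arm $j$ in every sample, replacing each draw of $j$ by $i$ would never lower the maximum. It would strictly raise the maximum when all draws equal $j$, contradicting optimality.

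(b) Let $\psi(x):=\langle\mathbb E_A(x-W)_+\rangle$. Its derivative is almost everywhere $\langle(\sum_k\pi_k\mathbf 1\{\theta_k\le x\})^r\rangle$, which is at least $F(x)^r$ by Jensen's inequality. Subadditivity of the positive part and (a) give

$$\psi(v)-\langle(v-\theta_i)_+\rangle\le\bar s_i\le\bar s_j\le\psi(u)+\langle(\theta_j-u)_+\rangle .$$

(c) Put mass $\lambda$ on arm 1 and $1-\lambda$ on arm $i$. The best of the first two draws already has value $\langle\theta_i\rangle+2\lambda G_{1i}-\lambda^2(G_{1i}+G_{i1})$. Optimizing over $\lambda\in[0,1]$ gives

$$\hat J(\pi)\ge\langle\theta_i\rangle+G_{1i}^2/(G_{1i}+G_{i1}).$$

Now draw from $\pi$ and replace every draw of arm 1 by arm $i$. A replacement occurs with probability at most $M\pi_1$, and it lowers the maximum by at most $(\theta_1-\theta_i)_+$. Hence $\hat J(\pi)\le J^\circ+M\pi_1G_{1i}$.

(d) We may assume $\pi_1>0$, so $\bar s_j\le\bar s_1$. The event that all $r$ draws equal 1 gives $\bar s_j\ge\pi_1^rG_{j1}$. For the upper bound on $\bar s_1$, average the inequality

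$$(\theta_1-W)_+\le(\theta_1-\theta_{A_1})_+\mathbf 1\{A_2,\dots,A_r\ne1\}.\qquad\square$$

## Appendix B. Proof of Theorem 1

### B.1 Setup

Sections B.1–B.3 apply to any schedule. Shift all means so that $\mu_1=0$. Generate each arm's rewards in advance, and let $\hat\mu_{k,n}$ be the average of the first $n$ rewards of arm $k$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before the batch of round $t$ is drawn. Quantities determined by that history are *predictable*. Sums over rounds start at $K+1$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Define $\|X\|:=\langle|X|^{2r}\rangle^{1/(2r)}$ and

$$\Gamma:=\sqrt{2r}+\frac{2\sqrt{\log(2K)}}{(\min_tS_t)^{1/(2r)}},\qquad \gamma_t:=\max\Big\{1,\ \max_k\frac{\|Z_k\|}{\Gamma}\Big\}.$$

The function $\|Z_k\|$ is $S_t^{-1/(2r)}$-Lipschitz and has mean at most $\sqrt{2r}$. Gaussian concentration gives $\mathbb P_t(\gamma_t>x)\le K(2K)^{-2x^2}\le4^{-x^2}$ for $x\ge1$. Consequently,

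$$\mathbb P_t(\gamma_t=1)\ge3/4,\qquad\mathbb E_t\gamma_t^2\le2. \tag{1}$$

Put $\nu_{k,n}:=|\hat\mu_{k,n}-\mu_k|+\Gamma/\sqrt n$. In round $t$, define the predictable quantities

$$\nu_k:=\nu_{k,N_k(t)},\qquad w_k:=\Delta_k+\nu_k,\qquad g_t:=\min_kw_k .$$

Then $\|\theta_k-\mu_k\|\le\gamma_t\nu_k$ for all $k$, and some arm $i$ has $\|\theta_i\|\le\gamma_tg_t$.

For $\varepsilon>0$, call arm $k$ *$\varepsilon$-resolved* if $\nu_k^2\le\varepsilon\max\{\Delta_k,\varepsilon\}$. The *charge* of round $t$ is

$$c_t(\varepsilon):=\mathbb E_t\sum_{k\text{ not }\varepsilon\text{-resolved}}\pi_{t,k}w_k .$$

We use two standard facts. First, let $\mathcal E_t$ be predictable events, and let $h_n\ge0$ be a function of $\hat\mu_{1,n}$. Arm 1 is pulled at most once at each count. Thus, as in Agrawal and Goyal (2017),

$$\mathbf 1\{\mathcal E_t\}\le h_{N_1(t)}\,\mathbb P_t(I(t)=1)\ \text{ for all }t\quad\Longrightarrow\quad\mathbb E\sum_t\mathbf 1\{\mathcal E_t\}\le\sum_n\mathbb Eh_n. \tag{2}$$

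Second, the event $\{\langle(-Z_1)_+\rangle\le1\}$ is increasing in $(Z_{1,s})_s$ and has probability at least $1/2$ by Markov's inequality. Increasing events of independent variables are positively correlated (Harris's inequality). Hence every increasing event $\mathcal E$ satisfies

$$\mathbb P_t\big(\mathcal E,\ \langle(-Z_1)_+\rangle\le1\big)\ge\mathbb P_t(\mathcal E)/2. \tag{3}$$

### B.2 Two saturation tools

**Lemma 1 (Total charge).** For every $\varepsilon>0$, we have $\mathbb E\sum_tc_t(\varepsilon)\le12K\Gamma^2/\varepsilon$.

*Proof.* Each $\sqrt n\,\nu_{k,n}$ has the law of $V:=|Z|+\Gamma$, with $Z$ standard normal. An unresolved arm has both $\nu_k^2>\varepsilon\Delta_k$ and $\nu_k>\varepsilon$. Summing over the counts at which arm $k$ can be pulled bounds its contribution by

$$\mathbb E\sum_n\Big[\Delta_k\mathbf 1\{n\varepsilon\Delta_k<V^2\}+\frac V{\sqrt n}\mathbf 1\{n\varepsilon^2<V^2\}\Big]\le\frac{3\,\mathbb EV^2}\varepsilon\le\frac{12\Gamma^2}\varepsilon.\qquad\square$$

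**Lemma 2 (Regret of resolved arms).** Fix a batch, a maximizer $\pi$, and $g,\varepsilon>0$. Suppose some arm $i$ has $\|\theta_i\|\le g$. If every arm in a set $R$ satisfies $\|\theta_k-\mu_k\|^2\le\varepsilon\Delta_k$, then

$$\sum_{k\in R}\pi_k\Delta_k\le80(g+\varepsilon).$$

*Proof.* Put $h:=g+\varepsilon$ and $P(x):=\pi\{k\in R:\Delta_k\ge x\}$. Let $\Delta=\Delta_j$ be the largest gap among arms of $R$ with positive mass. We may assume that such an arm exists and that $\Delta>16h$. The sum to be bounded equals $\int_0^\Delta P(x)\,dx$.

Let $x\ge4h$, and let $k\in R$ have $\Delta_k\ge2x$. Chebyshev's inequality gives $\langle\mathbf 1\{\theta_k>-x\}\rangle\le4\varepsilon/\Delta_k\le1/2$. Therefore $F(-x)\ge P(2x)/2$.

Apply Proposition 1(b) with $u=-\Delta/2$ and $v=-y$, where $4h\le y\le\Delta/4$. Since $(|x|-d)_+\le|x|^{2r}/d^{2r-1}$ for $d>0$, we obtain

$$\int_y^{\Delta/2}\Big(\frac{P(2x)}2\Big)^rdx\le(4\varepsilon)^r\Delta^{1-r}+g^{2r}y^{1-2r}. \tag{4}$$

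If $r=1$, take $y=4h$. Then (4) gives $\int_{8h}^\Delta P\le16h$, which suffices because $P\le1$.

If $r\ge2$, restrict the integral in (4) to $[y,2y]$. Monotonicity of $P$ gives

$$P(4y)\le8\varepsilon\Delta^{1/r-1}y^{-1/r}+2g^2/y^2 .$$

Integrating over $y\in[4h,\Delta/4]$ yields $\int_{16h}^\Delta P\le4(16\varepsilon+g/2)\le64h$. The interval $[0,16h]$ contributes at most $16h$. $\square$

### B.3 Probability of pulling the optimal arm

**Lemma 3 (Recovery).** Let $C_0:=2080M$. Suppose the predictable numbers $\varepsilon,b,\alpha,\beta$ satisfy

$$0<\varepsilon\le g_t/16,\quad c_t(\varepsilon)\le\varepsilon,\quad b\ge-3g_t/4,\quad0<\alpha\le\beta,\quad\alpha^2\ge C_0\beta\sqrt{\varepsilon g_t}.$$

Then

$$\mathbb P_t(I(t)=1)\ge\frac\alpha{16M\beta}\,\mathbb P_t\big(\langle(\theta_1-b)_+\rangle\ge\alpha,\ \langle(b-\theta_1)_+\rangle\le\beta\big).$$

*Proof.* Write $g=g_t$, and let $R$ be the predictable set of $\varepsilon$-resolved arms. An arm of $R$ with $\Delta_k\le\varepsilon$ would have $w_k\le2\varepsilon<g$, which is impossible. Thus each $k\in R$ satisfies $\nu_k^2\le\varepsilon\Delta_k\le w_k^2/16$, and so $\Delta_k\ge3g/4$. In particular, $1\notin R$.

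By (1) and Markov's inequality, the event

$$\mathcal A_0:=\Big\{\gamma_t=1,\ \sum_{k\notin R}\pi_kw_k\le4\varepsilon\Big\}$$

has conditional probability at least $1/2$. On $\mathcal A_0$, we have $\pi(R)\ge3/4$, and Lemma 2 gives $\sum_{k\in R}\pi_k\Delta_k\le85g$. Hence $R$ is nonempty, and an arm $i\in R$ of largest mean has $\Delta_i\le114g$. We choose $i$ predictably.

For $k\in R$, on $\mathcal A_0$, we have $\langle(\theta_k-\mu_i)_+\rangle\le\nu_k$. For $k\notin R$, the same quantity is at most $\Delta_i+\nu_k\le115w_k$. Cauchy–Schwarz now gives, on $\mathcal A_0$,

$$J^\circ\le\hat J(\pi)\le\mu_i+M\sum_k\pi_k\langle(\theta_k-\mu_i)_+\rangle\le\mu_i+M\big(\sqrt{85\varepsilon g}+460\varepsilon\big).$$

Also $\langle|\theta_i-\mu_i|\rangle\le\sqrt{114\varepsilon g}$ there. With $\ell:=130M\sqrt{\varepsilon g}$, it follows that $\mathcal A_0$ is contained in

$$\mathcal A:=\{J^\circ-\langle\theta_i\rangle\le\ell,\ \langle|\theta_i-\mu_i|\rangle\le\ell\}.$$

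So $\mathbb P_t(\mathcal A)\ge1/2$. Moreover, $\mathcal A$ does not involve the samples of arm 1. It is therefore conditionally independent of the event in the statement.

Suppose both events occur. Since $\mu_i\le b$, we have $G_{1i}\ge\alpha-\ell$ and $G_{i1}\le\beta+\ell$. The hypothesis $\alpha^2\ge16\beta\ell$ implies $\ell\le\alpha/16$. Therefore

$$\frac{G_{1i}}{G_{1i}+G_{i1}}\ge\frac\alpha{4\beta},\qquad\frac{G_{1i}^2}{G_{1i}+G_{i1}}\ge\frac{\alpha^2}{8\beta}\ge2\ell .$$

Proposition 1(c) gives $\pi_1\ge\alpha/(8M\beta)$. Taking expectations completes the proof. $\square$

### B.4 Number of rounds at a fixed scale

Assume now that $S_t\equiv S\le\Lambda\log K$, and set $\sigma:=\Gamma\sqrt{K/T}$. Constants in the rest of this appendix depend only on $M$ and $\Lambda$.

**Proposition 2 (Rounds at one scale).** There are constants $D_0$ and $C$ such that, for every $D\ge D_0$ and $g:=D\sigma$,

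$$\mathbb E\sum_{t\le T}\mathbf 1\{g<g_t\le2g\}\le CTD^{-3/2}.$$

*Proof.* Take $D_0\ge16^4$ and $\varepsilon:=gD^{-1/4}\le g/16$. We divide the rounds into three classes.

*Large charge.* By Lemma 1, the expected number of rounds with $c_t(\varepsilon)>\varepsilon$ is at most $12K\Gamma^2/\varepsilon^2=12TD^{-3/2}$.

*Severe underestimation.* Following Jin et al. (2022), we truncate the lower deviations of arm 1. With $\log^+x:=\max\{0,\log x\}$, define

$$z_n:=\sqrt n\,(-g/2-\hat\mu_{1,n})_+,\qquad\bar z_n:=2\sqrt{\log^+\big(1/(n\sigma^2)\big)}. \tag{5}$$

Lemma 9.3 of Lattimore and Szepesvári (2020) states that, for $y>0$ and $0<\delta<1$,

$$\mathbb P\Big(\exists n:\ \hat\mu_{1,n}+\sqrt{\tfrac4n\log^+\tfrac1{n\delta}}+y\le0\Big)\le\frac{15\delta}{y^2}.$$

For $\delta\ge1$, the same bound follows from $\sum_ne^{-ny^2/2}\le2/y^2$. Thus $\mathbb P(\exists n:z_n>\bar z_n)\le60/D^2$. Rounds with $z_{N_1(t)}>\bar z_{N_1(t)}$ contribute at most $60T/D^2$.

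*Remaining rounds.* Suppose $g<g_t\le2g$, $c_t(\varepsilon)\le\varepsilon$, and $z:=z_n\le\bar z_n$, where $n=N_1(t)$. Put

$$u:=\frac g4+\frac1{\sqrt n},\qquad\rho:=\Big(\frac{C_0(z+2)\sqrt{2\varepsilon g}}u\Big)^{1/2},\qquad m:=\lceil\rho S\rceil .$$

With $x:=ng^2$, we have $g/u\le4\min\{1,\sqrt x\}$ and $1/(n\sigma^2)=D^2/x$. Hence, uniformly in $n$,

$$\rho(z+2)^2\le CD^{-1/16}\min\{1,x\}^{1/4}\big(1+\log^+(D^2/x)\big)^{5/4}\le C'D^{-1/16}(\log D)^{5/4}.$$

Enlarge $D_0$ so that the right side is at most $1/(2\Lambda)$. Then

$$1\le m\le S,\qquad(m-1)(z+2)^2\le\tfrac12\log K. \tag{6}$$

The choices $b=-3g/4$, $\alpha=mu/S$, and $\beta=(z+2)u$ satisfy the hypotheses of Lemma 3. By (5),

$$\theta_1^{(s)}\ge-g/2+(Z_{1,s}-z)/\sqrt n .$$

The event in Lemma 3 therefore holds if $Z_{1,s}\ge z+1$ for all $s\le m$ and $\langle(-Z_1)_+\rangle\le1$. Note that $\Phi(-z-1)\ge\phi(z+2)\ge e^{-(z+2)^2}$. By (3) and (6), the event has probability at least $\phi(z+2)/(2\sqrt K)$. Since $S\le\Lambda\sqrt K$,

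$$\mathbb P_t(I(t)=1)\ge\frac{\phi(z+2)}{32MS(z+2)\sqrt K}\ge\frac cK\,e^{-z^2/2-3z}.$$

These rounds also satisfy $\nu_{1,n}\ge g_t>g$. By (2), their expected number is at most

$$CK\sum_n\mathbb E\big[e^{z_n^2/2+3z_n}\mathbf 1\{z_n\le\bar z_n,\ \nu_{1,n}>g\}\big]. \tag{7}$$

The events $\{z_n=0\}$ contribute at most $\sum_n\mathbb P(\nu_{1,n}>g)\le4\Gamma^2/g^2$ to the sum. On $(0,\infty)$, the density of $z_n$ is

$$\phi(z+g\sqrt n/2)=\phi(z)\,e^{-zg\sqrt n/2-ng^2/8}. \tag{8}$$

Using $3\bar z_n\le36+\bar z_n^2/16$, the rest of the sum is at most

$$\sum_ne^{-ng^2/8+3\bar z_n}\le C\sum_ne^{-ng^2/8}\big(1+(n\sigma^2)^{-1/4}\big)\le\frac{C'\sqrt D}{g^2}.$$

The last step compares a decreasing series with its integral. Thus (7) is at most $CK\Gamma^2\sqrt D/g^2=CTD^{-3/2}$. $\square$

### B.5 Completion of the proof

Apply Lemma 2, with parameters $\gamma_tg_t$ and $\gamma_t^2\sigma$, to the $\sigma$-resolved arms whose gaps exceed $\sigma$. Arms with smaller gaps contribute at most $\sigma$. By (1),

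$$\mathbb E_t\Delta_{I(t)}\le161\sigma+160g_t+c_t(\sigma).$$

Lemma 1 gives $\mathbb E\sum_tc_t(\sigma)\le12\sigma T$. Proposition 2, applied with $D=2^jD_0$ for $j\ge0$, gives

$$\mathbb E\sum_{t\le T}g_t\le D_0\sigma T+C\sigma T\sum_{j\ge0}(2^jD_0)^{-1/2}\le C'\sigma T .$$

The regret after initialization is therefore $O(\sigma T)=O(\Gamma\sqrt{KT})$. Finally, $S^{1/r}\le\Lambda\log K$ implies $\Gamma\le C\sqrt{\log K/S^{1/r}}$. $\square$

## Appendix C. Proof of Theorem 2

Put $L:=\log K$ and $q:=S^{-1/r}$. For $T\ge K$, every algorithm has expected regret at least $\sqrt{(K-1)T}/27$ on some $\mu\in[0,1]^K$ (Lattimore and Szepesvári, 2020, Theorem 15.2). We may therefore assume that $Lq\ge1$ and that $K$ is large in terms of $M$ and $\Lambda$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $S$ and $T$.

We use two standard consequences of the Gaussian maximal inequality, the second obtained by splitting $n$ into dyadic blocks:

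$$\mathbb P(\exists n\ge n_1:|\hat\mu_{k,n}-\mu_k|>x)\le2e^{-n_1x^2/2}, \tag{9}$$

$$\mathbb P(\exists n\le T:\sqrt n\,|\hat\mu_{k,n}-\mu_k|>x)\le2(1+\log_2T)\,e^{-x^2/4}. \tag{10}$$

### C.1 The instance

As in the Thompson sampling lower bound of Agrawal and Goyal (2017), take one good arm and $K-1$ equal competitors. Set

$$n_0:=qT/K,\qquad\Delta:=\tfrac18\sqrt{L/n_0},\qquad\mu=(0,-\Delta,\dots,-\Delta).$$

Since $n_0\ge K/L$, we have $\Delta\le1$, so a shift places $\mu$ in $[0,1]^K$. Let $U$ count the suboptimal pulls through round $T$. Because $\Delta qT=\sqrt{KTLq}/8$, it suffices to rule out $\mathbb EU\le\eta qT$ for a small constant $\eta\le1/16$. Assume that this inequality holds.

Call a round *ready* if the following predictable conditions hold:

- $N_1(t)\ge T/5$ and $|\hat\mu_1(t)|\le\Delta/2$;
- at least $K/4$ suboptimal arms have $N_k(t)\le n_0$ and $\hat\mu_k(t)\ge-\Delta-\frac12\sqrt{L/N_k(t)}$.

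With probability at least $3/4$, we have $U\le qT/4$. In that case $N_1(t)\ge T/5$ for all $t\in(T/2,T]$, and at most $K/4$ suboptimal counts exceed $n_0$. Since $T\Delta^2\to\infty$, (9) gives $|\hat\mu_{1,n}|\le\Delta/2$ for all $n\ge T/5$ with probability $1-o(1)$. Each arm suffers the deviation in (10), with $x=\sqrt L/2$, with probability $o(1)$. By Markov's inequality, at most $K/4$ arms do so with probability $1-o(1)$. Thus each round in $(T/2,T]$ is ready with probability at least $1/2$.

### C.2 Exploration in a ready round

Fix a ready round. Since $\Phi(-\sqrt L)\ge K^{-2/3}$, with conditional probability $1-o(1)$ one of the designated arms $j$ has $Z_{j,1}\ge\sqrt L$. This implies $\theta_j^{(1)}\ge3\Delta$. Also, $\theta_1^{(1)}\le\Delta$ and $\langle|\theta_1|\rangle\le\Delta$ with conditional probability $1-o(1)$.

On these events, $G_{j1}\ge\Delta/S=\Delta q^r$. Define

$$X_t:=\sum_{k>1}\pi_{t,k}\big(2\Delta+\langle|\theta_k-\mu_k|\rangle\big).$$

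Then $\sum_{k>1}\pi_{t,k}G_{1k}\le X_t$ and $1-\pi_{t,1}\le X_t/\Delta$. If $\pi_{t,1}\ge1/2$, Proposition 1(d) gives $(q/2)^r\le(X_t/\Delta)^r$. Otherwise $X_t\ge\Delta$. In both cases $X_t\ge\Delta q/2$. Summing over $t>T/2$ gives

$$\mathbb E\sum_{t\le T}X_t\ge\Delta qT/16. \tag{11}$$

### C.3 Completion of the proof

Let $\Xi$ be the maximum of all $|Z_{k,s}|$ drawn through round $T$ and all $\sqrt n\,|\hat\mu_{k,n}-\mu_k|$ with $n\le T$. This is a maximum of at most $KT(S+1)$ absolute standard normals. Since $S\le L^r$ and $T\le K^\Lambda$, we have $\mathbb E\Xi^2\le CL$.

The expectation of $X_t$ equals that of $\mathbf 1\{I(t)>1\}(2\Delta+\langle|\theta_{I(t)}-\mu_{I(t)}|\rangle)$. We have $\langle|\theta_k-\mu_k|\rangle\le2\Xi/\sqrt{N_k(t)}$, so summing over pulls and applying Cauchy–Schwarz gives

$$\mathbb E\sum_{t\le T}X_t\le2\Delta\,\mathbb EU+4\,\mathbb E\big[\Xi\sqrt{KU}\big]\le(2\eta+C\sqrt\eta)\,\Delta qT .$$

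This contradicts (11) for small $\eta$. $\square$

## Appendix D. Proof of Theorem 3

We use the notation of Section B.1, and constants may now depend on the instance. Assume that some arm is suboptimal, since otherwise the regret is zero. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest positive gap and the largest gap. Put

$$g:=\Delta_{\min}/320,\qquad\bar S_T:=\max_{t\le T}S_t=T^{o(1)},\qquad B:=\max_k\sup_nn^{1/4}\nu_{k,n}\ge1 .$$

For $p>4$, we have $\mathbb EB^p\le K\,\mathbb E(|Z|+\Gamma)^p\sum_nn^{-p/4}<\infty$. An arm that is not $\varepsilon$-resolved has count less than $(B/\varepsilon)^4$.

Let $R_t$ be the set of $g$-resolved suboptimal arms. If $g_t\le g$ and $\gamma_t=1$, Lemma 2 gives $\pi_t(R_t)\le160g/\Delta_{\min}=1/2$. Hence

$$g_t\le g\quad\Longrightarrow\quad\mathbb P_t(I(t)\notin R_t)\ge3/8. \tag{12}$$

### D.1 Finite expected recovery time

Let $\tau$ be the first round after initialization at which some optimal arm has count at least $(B/g)^4$. Then $g_t\le g$ for all $t\ge\tau$.

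**Proposition 3 (Recovery time).** $\mathbb E\tau<\infty$.

*Proof.* Define $z_n$ by (5) with the present $g$. Write $z=z_{N_1(t)}$ and $c_*:=g/(256M)$. Call a round *slow* if $z>0$ and $\mathbb P_t(I(t)=1)\ge c_*\Phi(-z)/\nu_1$. Let $X$ be the total number of slow rounds.

On $\{z_n>0\}$, we have $\nu_{1,n}\le C(1+z_n)$. Combine (2), (8), and the bound $\Phi(-z)\ge\phi(z)/(1+z)$ to get

$$\mathbb EX\le C\sum_ne^{-ng^2/8}\int_0^\infty(1+z)^2e^{-gz/2}\,dz<\infty .$$

Put $H:=C_1(B\bar S_T)^{16}$ for a large constant $C_1$. We claim that every round $t<\tau$ with $t\le T$ that is not slow pulls an arm of count at most $H$ with probability at least $1/H$.

If $g_t\le g$, this follows from (12), because every arm outside $R_t$ has count less than $(B/g)^4$.

If $g_t>g$, then $\nu_1\ge g_t>g$. Set

$$\varepsilon=\frac{c}{S_t^4\nu_1^3},\qquad b=-\frac{3g}4,\qquad\alpha=\frac g{4S_t},\qquad\beta=\nu_1 .$$

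For a small constant $c$, all hypotheses of Lemma 3 hold, except possibly $c_t(\varepsilon)\le\varepsilon$. Note that $\varepsilon\ge c/(\bar S_T^4B^3)$.

- Suppose $c_t(\varepsilon)>\varepsilon$. Then an arm of count less than $(B/\varepsilon)^4\le H$ is pulled with probability at least $\varepsilon/(\Delta_{\max}+B)\ge1/H$.
- Suppose $c_t(\varepsilon)\le\varepsilon$. The event in Lemma 3 holds whenever $\max_sZ_{1,s}\ge z$ and $\langle(-Z_1)_+\rangle\le1$. By (3), this has probability at least $\frac14\min\{1,S_t\Phi(-z)\}$. Therefore $\mathbb P_t(I(t)=1)\ge c_*\min\{1/S_t,\Phi(-z)\}/\nu_1$. Since the round is not slow, either $z=0$ or $\Phi(-z)>1/S_t$. So arm 1, whose count is at most $H$, is pulled with probability at least $c_*/(2\bar S_TB)\ge1/H$.

This proves the claim.

As in Tong et al. (2026), condition on all reward sequences. This fixes $H$ and leaves the conditional action probabilities unchanged. Let $Y_T$ count the rounds covered by the claim, and let $Y_T'\le KH$ count those in which an arm of count at most $H$ is pulled. Since $1-(1-e^{-1})/H\le e^{-1/(2H)}$, successive conditioning shows that $\exp(Y_T/(2H)-Y'_T)$ has conditional expectation at most 1. Hence

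$$\mathbb P(Y_T\ge T/3)\le\mathbb P(H>T^{1/4})+\exp\big(KT^{1/4}-T^{3/4}/6\big).$$

This is summable in $T$, because $\bar S_T=T^{o(1)}$ and $B$ has all moments. For $T\ge3K$, the event $\tau>T$ requires $X\ge T/3$ or $Y_T\ge T/3$. Thus $\sum_T\mathbb P(\tau>T)<\infty$. $\square$

### D.2 Rounds without an accurate optimal arm

Fix $0<\eta<\Delta_{\min}/2$. Let $\mathcal B_t$ be the event that every optimal arm has a sample at most $-\eta$, and put $f_t:=\mathbb P_t(\mathcal B_t)$. By (12),

$$\mathbb E\sum_{t\le T}f_t\le\mathbb E\tau+\frac83\,\mathbb E\sum_{t\le T}f_t\mathbf 1\{I(t)\notin R_t\}.$$

Each pull of an unresolved suboptimal arm has $w_k\ge\Delta_{\min}$, so these pulls contribute $O(1)$ by Lemma 1.

If an optimal arm $k$ has count $n$, then $f_t\le\min\{1,\bar S_T\Phi(-\sqrt n(\eta+\hat\mu_{k,n}))\}$. Moreover,

$$\mathbb E\,\Phi\big(-\sqrt n(\eta+\hat\mu_{k,n})\big)=\Phi\big(-\eta\sqrt{n/2}\big)\le e^{-n\eta^2/4}.$$

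Summing over optimal arms and their counts gives

$$\sum_{t\le T}\mathbb P(\mathcal B_t)\le O(1)+\frac{8K}3\sum_n\min\{1,\bar S_Te^{-n\eta^2/4}\}=O(1+\log\bar S_T)=o(\log T). \tag{13}$$

### D.3 Completion of the proof

Fix a suboptimal arm $j$ and put $m:=\lceil2\log(T\bar S_T)/(\Delta_j-2\eta)^2\rceil$. At most $m$ pulls of $j$ have $N_j(t)<m$. The expected number with $\hat\mu_j(t)>\mu_j+\eta$ is at most $\sum_ne^{-n\eta^2/2}\le2/\eta^2$.

Outside $\mathcal B_t$, Proposition 1(a) allows a pull of $j$ only if one of its samples exceeds $-\eta$. When $N_j(t)\ge m$ and $\hat\mu_j(t)\le\mu_j+\eta$, this has conditional probability at most $\bar S_Te^{-m(\Delta_j-2\eta)^2/2}\le1/T$. Together with (13), this gives

$$\mathbb EN_j(T+1)\le\frac{2\log T}{(\Delta_j-2\eta)^2}+o(\log T).$$

Letting $\eta\downarrow0$ yields $\limsup\mathbb E[\mathrm{Reg}(T)]/\log T\le C_{\rm LR}$.

In particular, the regret is $o(T^p)$ for every $p>0$ on every Gaussian instance. Any policy with this property satisfies $\liminf\mathbb E[\mathrm{Reg}(T)]/\log T\ge C_{\rm LR}$ (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020, Theorem 16.2). $\square$

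## Appendix E. Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

Put $\kappa:=1+a(1-1/r)\in[1,r]$. Pass to a subsequence attaining the limit inferior. We may assume $\mathbb E[\mathrm{Reg}(T)]=O(\log T)$ along it. Fix $j>1$ and $0<\eta<1$, and set

$$m:=\frac{2(1-\eta)\kappa\log T}{\Delta_j^2},\qquad h:=(\log T)^{1/4}.$$

For $t\in(T/2,T]$, define the predictable event

$$\mathcal E_t:=\big\{N_j(t)\le m,\ N_1(t)\ge T/4,\ \sqrt{N_k(t)}\,|\hat\mu_k(t)-\mu_k|\le h\text{ for all }k\big\}.$$

Since the best arm is unique, the expected number of pulls of other arms is $O(\log T)$. Markov's inequality and (10) then give, uniformly in $t$,

$$\mathbb P(\mathcal E_t)\ge\mathbb P(N_j(T+1)\le m)-o(1). \tag{14}$$

Work on $\mathcal E_t$, with $T$ large enough that $m\le T/4$. Write $S=S_t$. Let $Y$ be the fraction of indices $s$ such that $Z_{1,s}\le0$ and $Z_{j,s}\ge\Delta_j\sqrt m+2h+1$. Each such sample has $\theta_j^{(s)}-\theta_1^{(s)}\ge1/\sqrt m$, so $G_{j1}\ge Y/\sqrt m$. Also, $SY$ is binomial with success probability

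$$Q=\tfrac12\Phi(-\Delta_j\sqrt m-2h-1)=T^{-(1-\eta)\kappa+o(1)}.$$

Let $N'\sim\mathrm{Bin}(S-1,Q)$. Size-biasing and Jensen's inequality give

$$\mathbb E_tY^{1/r}=Q\,\mathbb E\Big(\frac{1+N'}S\Big)^{1/r-1}\ge Q\Big(\frac1S+Q\Big)^{1/r-1}\ge\tfrac12\min\{Q^{1/r},\,QS^{1-1/r}\}\ge T^{-1+\eta-o(1)}.$$

The last step uses $1\le\kappa\le r$ and $S^{1-1/r}\ge(T/2)^{\kappa-1}$. For the exact objective, angle brackets are posterior expectations. Then $Y=Q$, and the same lower bound holds.

Next, $\max_kG_{1k}\le\Delta_{\max}+2h+2\max_k\langle|Z_k|\rangle$. By Gaussian concentration, this is at most $\log T$ except with probability $o(T^{-2})$. When it is at most $\log T$, we have

$$1-\pi_{t,1}\ge\frac12\Big(\frac Y{\sqrt m\,\log T}\Big)^{1/r}.$$

Indeed, this follows from Proposition 1(d) if $\pi_{t,1}\ge1/2$, and it is immediate otherwise. Hence $\mathbb P_t(I(t)\ne1)\ge T^{-1+\eta-o(1)}$ on $\mathcal E_t$.

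Summing over $t\in(T/2,T]$ gives $\mathbb E[\mathrm{Reg}(T)]\ge T^{\eta-o(1)}\min_t\mathbb P(\mathcal E_t)$. The regret is $O(\log T)$, so (14) forces $\mathbb P(N_j(T+1)\le m)\to0$. Thus $\mathbb EN_j(T+1)\ge(1-o(1))m$. Multiply by $\Delta_j$, sum over $j>1$, and let $\eta\downarrow0$. $\square$

### E.2 Proof of Corollary 1

The positive assertion in part 1 follows from Theorem 1 with $\Lambda=3$ and from Theorem 3. If $S=o(\log K)$, Theorem 2 with $T=K^2$ gives instances on which $\mathbb E[\mathrm{Reg}(T)]/\sqrt{KT}\to\infty$, while $\sum_j\Delta_j\le K\le\sqrt{KT}$.

Sufficiency in part 2 is Theorem 3. For necessity, suppose $\log S_t\ne o(\log t)$. Then $S_{t_n}\ge t_n^a$ for some $a\in(0,1]$ and some sequence $t_n\to\infty$. By monotonicity, Theorem 4 applies along $T=2t_n$. When $M\ge3$, its coefficient exceeds $C_{\rm LR}$ on every instance with a unique best arm. $\square$
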